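# Infinite Wasserstein Contraction without Convexity and Certified Unlearning via Noisy SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Chien, Wang, Chen and Li certify unlearning for projected noisy stochastic gradient descent (PNSGD) by tracking the infinite Wasserstein distance $W_\infty$ between runs on adjacent datasets. The contraction they use comes from strong convexity. We prove that convexity is unnecessary. For every smooth loss and every noise level, PNSGD contracts $W_\infty$ exponentially with dimension-free constants, and the exponential rate equals its mixing rate in total variation. This gives a sensitivity bound that is uniform in the training time, and Rényi unlearning for any number of sequential requests at a fixed cost per request. The underlying theorem upgrades $W_1$ contraction to $W_\infty$ contraction for a general class of Gaussian-driven iterations. It also shows that diffusions whose drift is contractive only at large distances contract every $W_p$, $1\le p\le\infty$, at every temperature. To our knowledge, this was open even for $p=2$.

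## 1 Introduction

When a user withdraws their data, a model trained on it should be replaced by one that is statistically close to a model that never saw it. The simplest proposal is to edit the dataset and keep training with noisy gradients. Chien, Wang, Chen and Li [1] certify this procedure for PNSGD. They bound the $W_\infty$ distance between adjacent runs and convert it to a Rényi divergence. Since $W_\infty$ is a metric, successive requests are easy to account for.

Their tracking argument drives both runs with the same noise, so it needs a contractive gradient step. For merely convex losses, their $W_\infty$ bound grows linearly in the training time until it reaches the diameter of the domain, and their privacy loss decays like $1/K$ after $K$ epochs. They conjecture that this case needs a better analysis, and they leave nonconvex losses open.

The same obstacle appears in probability theory. Reflection coupling contracts $W_1$ without convexity [10]. It does so by merging most pairs of trajectories and sending a few far apart, which ruins a $W_\infty$ bound. Synchronous coupling keeps the noise from separating pairs, but they still expand near a saddle.

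We show that $W_\infty$ nevertheless contracts, at the best possible rate. Our key observation is that the coupling need not be built along trajectories. A Gaussian isoperimetric inequality converts a Gaussian differential privacy bound into a $W_\infty$ bound, reversing the direction of the conversion in [1]. We prove two further facts:

- The iterates satisfy Gaussian isoperimetry uniformly in time.
- The Gaussian privacy parameter decays at the rate of $W_1$.

Neither fact uses reversibility, a formula for the stationary law, or time homogeneity. Cyclic mini-batches are therefore covered directly.

For convex losses, the noise acts like strong convexity of order $\sigma^2/R^2$, where $\sigma$ is the noise level and $R$ is the projection radius. For nonconvex losses, the inverse mixing time on the retained data plays this role. The price is a prefactor exponential in the amount of nonconvexity, and we show that it is necessary.

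### 1.1 Related Works

**Unlearning and privacy of noisy gradient methods.** Langevin unlearning [2] treats nonconvex losses through log-Sobolev constants. Its time-uniform bound on these constants is exponential in $R^2/(\eta\sigma^2)$ for step size $\eta$, and its Rényi order doubles with each request. Chourasia and Shah [3] compare noisy gradient descent with a Gibbs measure, using a dimension-dependent step size. Sequential certification against a counterfactual run is studied in [4]. Time-uniform privacy bounds appear in [5, 7, 8], and mixing bounds for projected Langevin algorithms in [6, 9].

**Wasserstein contraction.** For drifts that are contractive at large distances, Eberle [10] proved $W_1$ contraction. Luo and Wang [11] obtained $W_p$ estimates that scale as $\|x-y\|^{1/p}$ for nearby starting points. Contraction for $p>1$ is known under stronger confinement [12], or when the noise is sufficiently large [13, 14]. Log-Sobolev inequalities for related processes are proved in [15, 16].

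**Earlier ideas that we use.** Isoperimetry is used to prove a strong gradient bound on the Heisenberg group in [17]. Lipschitz contraction for Hamilton–Jacobi–Bellman equations is obtained by reflection coupling in [18]. Our isoperimetric estimate is related to the results on mixtures in [19] and on concentration in [20]. Lemma A.1 is a version of the smoothing estimates in [21, 22], and Appendix B.3 adapts the proof of Harris' theorem in [23].

## 2 Preliminaries

We use the setting of [1]. A dataset is $\mathcal D=\{\mathbf d_i\}_{i=1}^n$, and $\Pi$ is the projection onto the ball $\mathcal C_R\subset\mathbb R^d$ of radius $R$. Fix a partition of $[n]$ into mini-batches $\mathcal B^0,\dots,\mathcal B^{n/b-1}$ of size $b$. PNSGD is the iteration

$$
x_{k+1}=\Pi\Big(x_k-\frac\eta b\sum_{i\in\mathcal B^{k\bmod n/b}}\nabla f(x_k;\mathbf d_i)+\tau\xi_k\Big),\qquad \tau^2=2\eta\sigma^2, \tag{1}
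$$

where the $\xi_k$ are independent standard Gaussian vectors. An epoch is $n/b$ iterations. To unlearn a point, we replace it in the dataset and continue (1). Privacy loss is measured by $d_\alpha(\mu,\nu)$, the larger of the two Rényi divergences of order $\alpha>1$.

We write $\varphi,\Phi$ for the standard normal density and distribution function, and $E^r$ for the closed $r$-neighborhood of a set $E$. The letter $C$ denotes universal constants.

**Definition 2.1 (Distances).** $W_p(\mu,\nu)$ is the least $L^p$ norm of $\|X-Y\|$ over couplings of $\mu$ and $\nu$. The *Gaussian distance* is

$$
G(\mu,\nu)=\sup_{0\le\chi\le1}\big|\Phi^{-1}(\mu\chi)-\Phi^{-1}(\nu\chi)\big|,
$$

where $\mu\chi=\int\chi\,d\mu$ and equal infinite values contribute zero.

The distance $G$ is the parameter of Gaussian differential privacy [24]. Its definition gives the triangle inequality, data processing, and $\mathrm{TV}\le2\Phi(G/2)-1\le G$. It is weakly lower semicontinuous, since continuous $\chi$ suffice.

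Below, *Gaussian noise* means a standard Gaussian vector or a Brownian path, and $|\cdot|$ is the Euclidean or Cameron–Martin norm on its shifts. We use three published facts.

- **(F1)** [24] $G(\mathcal N(x,I),\mathcal N(y,I))=\|x-y\|$ and $d_\alpha\le\alpha G^2/2$. Bounds on $G^2$ add under adaptive composition.
- **(F2)** [25, 27] Let $\xi$ be Gaussian noise. If Borel sets $E,E'$ satisfy $E+v\subseteq E'$ for all $|v|\le r$, then $\Phi^{-1}\mathbb P(\xi\in E')\ge\Phi^{-1}\mathbb P(\xi\in E)+r$. Also, $\mathbb Ee^{U-\mathbb EU}\le e^{u^2/2}$ for every $u$-Lipschitz function $U$ of $\xi$.
- **(F3)** [26] $W_\infty(\mu,\nu)\le r$ if and only if $\nu(E)\le\mu(E^r)$ for all closed $E$.

Given a sequence of Markov kernels, let $P_{i,k}$ be the kernel of the $k$ steps that begin at step $i$. Define

$$
w_p(k)=\sup_{i,\;x\ne y}\frac{W_p(\delta_xP_{i,k},\delta_yP_{i,k})}{\|x-y\|},\qquad
g(k)=\sup_{i,\;x\ne y}\frac{G(\delta_xP_{i,k},\delta_yP_{i,k})}{\|x-y\|}.
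$$

These coefficients control all initial laws (Appendix A):

$$
W_p(\mu P_{i,k},\nu P_{i,k})\le w_p(k)W_p(\mu,\nu),\qquad G(\mu P_{i,k},\nu P_{i,k})\le g(k)W_\infty(\mu,\nu). \tag{2}
$$

### 2.1 Converting Gaussian Distance to $W_\infty$ Distance

Call $\mu$ *$S$-isoperimetric* if $\Phi^{-1}\mu(E^r)\ge\Phi^{-1}\mu(E)+r/S$ for all closed $E$ and all $r\ge0$.

**Lemma 2.2.** If $\mu$ is $S$-isoperimetric, then $W_\infty(\mu,\nu)\le S\,G(\mu,\nu)$ for every $\nu$.

*Proof.* With $\gamma=G(\mu,\nu)<\infty$, we have $\nu(E)\le\Phi(\Phi^{-1}\mu(E)+\gamma)\le\mu(E^{S\gamma})$. Apply (F3). ∎

## 3 Contraction and Certified Unlearning Guarantees

### 3.1 $W_\infty$ Contraction without Convexity

We first isolate the properties of PNSGD that the proof needs. In applications, one step below is a block of iterations.

**Definition 3.1 (Coarsely contractive noisy iteration).** Let $X_{j+1}=F_j(X_j,\xi_j)$ take values in a closed convex subset of $\mathbb R^d$, where the $F_j$ are measurable and the $\xi_j$ are independent Gaussian noises. The iteration is *coarsely contractive*, with parameters $s,\ell,\Delta>0$ and $c\in[0,1)$, if for all $j,x,y,\xi,v$:

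- **(A1)** $\|F_j(x,\xi+v)-F_j(x,\xi)\|\le s|v|$.
- **(A2)** $\|F_j(x,\xi)-F_j(y,\xi)\|\le\max(c\|x-y\|,\Delta)$.
- **(A3)** $G(\delta_xP_{j,1},\delta_yP_{j,1})\le\ell\|x-y\|$.

We put $\bar s=s/\sqrt{1-c^2}$ and $H=(1+\ell\Delta)^2(1+\ell\bar s)^2$.

Condition (A2) allows expansion at distances below $\Delta$. On a bounded domain it always holds, with $c=0$.

**Theorem 3.2 ($W_1$ contraction implies $W_\infty$ contraction).** Every coarsely contractive noisy iteration has the following properties.

1. Every law $\delta_xP_{i,k}$ is $S$-isoperimetric, with $S=38He^{H/2}s$.
2. Suppose that $w_1(k)\le Ae^{-\lambda k}$ for all $k\ge1$, where $A\ge1$, $\lambda>0$ and $c\le e^{-\lambda}$. Then for all $\theta\in(0,1)$ and $k\ge1$,
$$
\max\big(w_\infty(k),\,g(k)/\ell\big)\le A\,e^{C_0H}\,e^{-(1-\theta)\lambda k}.
$$
Here $C_0$ depends only on $\theta$ and on upper bounds for $\lambda$ and $\ell s$.
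3. The hypothesis of part 2 always holds with $\lambda=\frac{1-c}{3}\Phi(-\ell\Delta-\frac12)$ and $A=e^{CH}$.

*Sketch of proof.* Conditions (A1) and (A2) give isoperimetry for large enlargements, and the last step smooths this into isoperimetry at every scale. For part 2, we study the nonlinear operator $h\mapsto\log P_{i,k}e^h$. When the Lipschitz constant $u$ of $h$ is large, the expanding scales contribute only $O(\sqrt u)$ to the Lipschitz constant of the image. When $u$ is bounded, $W_1$ contraction applies after a truncation. Hence the operator contracts Lipschitz constants of every size. This bounds $g(k)$, and Lemma 2.2 then bounds $w_\infty(k)$. The full proof is in Appendix B.

We now return to PNSGD. Assume that each $f(\cdot;\mathbf d)$ is $L$-smooth and that $f(\cdot;\mathbf d)+\frac\kappa2\|\cdot\|^2$ is convex, where $0\le\kappa\le L$. Convex losses have $\kappa=0$, and every smooth loss admits $\kappa=L$. Define

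$$
\mathrm{tv}(k)=\sup_{i,x,y}\mathrm{TV}(\delta_xP_{i,k},\delta_yP_{i,k}),\qquad k_{\rm mix}=\min\{k:\mathrm{tv}(k)\le\tfrac12\},
$$

$$
\beta=1+\frac{\kappa R^2}{\sigma^2},\qquad k_0=\Big\lceil\frac{R^2}{\eta\sigma^2\beta}\Big\rceil,\qquad k_*=\max(k_0,k_{\rm mix}).
$$

**Theorem 3.3 (Contraction of PNSGD).** For every $\sigma>0$ and $\eta\le1/L$,

$$
w_\infty(k)\le e^{C\beta-k/(2k_*)}\quad(k\ge0),\qquad g(k)\le R^{-1}e^{C\beta-k/(2k_*)}\quad(k\ge k_0).
$$

We always have $k_*\le e^{C\beta}k_0$. Moreover,

$$
\lim_{k\to\infty}w_\infty(k)^{1/k}=\lim_{k\to\infty}\mathrm{tv}(k)^{1/k}<1.
$$

The theorem uses the actual mixing time of the given instance. Any proof of mixing in total variation therefore yields a $W_\infty$ contraction. The next example shows that an exponential prefactor is unavoidable.

**Proposition 3.4 (The prefactor is necessary).** Let $d=1$, $f(x;\mathbf d)=-Lx^2/2$ and $\eta=1/L$. If $LR^2/\sigma^2$ is sufficiently large, then

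$$
\sup_{k\ge1}w_\infty(k)\ge e^{LR^2/(8\sigma^2)},\qquad\text{while}\qquad\sup_{k\ge1}w_1(k)\le3\sqrt{LR^2/\sigma^2}.
$$

### 3.2 Unlearning One or Multiple Data Points

Assume also that $\|\nabla f(x;\mathbf d)-\nabla f(x;\mathbf d')\|\le2M$ on $\mathcal C_R$. Requests are nonadaptive. The *reference run* uses the final dataset $\mathcal D'$ from the start, with the same initialization and the same total number of epochs as the actual run.

**Theorem 3.5 (Sequential unlearning without convexity).** In the setting of Theorem 3.3, compute $k_*$ on $\mathcal D'$ and put

$$
q=\exp\Big(-\frac{n}{2bk_*}\Big),\qquad Z=\frac{e^{C\beta}}{1-q}\cdot\frac{2\eta M}{b}.
$$

1. If $\mathcal D$ and $\mathcal D'$ differ in one point, their learning processes are within $W_\infty$ distance $Z$ after any number of epochs.
2. Train for any number $T$ of epochs. Then serve any number of single-point requests, with $K\ge bk_0/n$ epochs for each. The final law $\rho$ and the reference law $\nu'$ satisfy, for all $\alpha>1$,
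$$
G(\rho,\nu')\le\frac ZR\cdot\frac{q^K}{1-q^K},\qquad d_\alpha(\rho,\nu')\le\frac{\alpha Z^2}{2R^2}\Big(\frac{q^K}{1-q^K}\Big)^2 .
$$

Theorems 3.3 and 3.5 and Proposition 3.4 are proved in Appendix C.

**The convex case.** When $\kappa=0$, we have $k_*=O(1+R^2/(\eta\sigma^2))$. Since $1/(1-q)\le1+2bk_*/n$,

$$
Z=O\Big(\frac{\eta M}{b}+\frac{MR^2}{n\sigma^2}\Big).
$$

Corollary 3.10 of [1] has $\min(2\eta MT/b,2R)$ in its place, and decays as $1/K$. Our bound is uniform in $T$ and decays exponentially in $K$.

The second term has the right order in the continuous-time limit. For $f(x;\mathbf d)=\mathbf d\,x$ on $[-R,R]$, adjacent datasets can have stationary densities proportional to $1$ and $e^{-Mx/(n\sigma^2)}$. Their means differ by $\Theta(\min(R,MR^2/(n\sigma^2)))$.

**Cost per request.** Privacy loss $\varepsilon$ is reached with $O(k_*\log(2+\alpha Z^2/(\varepsilon R^2)))$ iterations per request, rounded up to whole epochs. The prefactor $e^{C\beta}$ enters only through its logarithm. The cost is thus polynomial whenever PNSGD mixes in polynomial time on the retained data.

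**Retraining for exactly $T$ epochs.** The reference run is a $T$-epoch run on $\mathcal D'$ from a different initial law. If $Tn/b\ge k_0$, comparing with $T$-epoch retraining therefore adds at most $2e^{C\beta}q^T$ to the bound on $G$.

### 3.3 Diffusions and Momentum

Theorem 3.2 does not need a bounded domain or a gradient drift. The following two corollaries are proved in Appendix D.

**Corollary 3.6 (All $W_p$, at all temperatures).** Let $dX_t=V_t(X_t)\,dt+\sqrt2\sigma\,dB_t$ in $\mathbb R^d$, with $V$ jointly continuous. Suppose that $0<m\le L$ and

$$
\langle V_t(x)-V_t(y),x-y\rangle\le\begin{cases}L\|x-y\|^2&\text{for all }x,y,\\-m\|x-y\|^2&\text{if }\|x-y\|\ge R.\end{cases}
$$

Put $\beta=1+LR^2/\sigma^2$. Every transition kernel $P$ over a time interval of length $t$ satisfies

$$
W_p(\mu P,\nu P)\le e^{C\beta L/m}\,e^{-\lambda t}\,W_p(\mu,\nu)\qquad(1\le p\le\infty),
$$

with $\lambda=me^{-C\beta}$. Each law $\delta_xP$ is isoperimetric with constant $e^{C\beta L/m}\sigma/\sqrt L$.

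If the $W_1$ inequality holds with prefactor $A\geq1$ and rate $\lambda_1\le m$, then for every $\theta\in(0,1)$ it holds for all $p$ with prefactor $Ae^{C_\theta\beta L/m}$ and rate $(1-\theta)\lambda_1$.

If $V_t$ is also $L$-Lipschitz, the same conclusions hold for the Euler scheme with any step size $\eta\le m/L^2$, with $m/2$ in place of $m$.

**Functional inequalities.** Apply the case $p=\infty$ to two starting points and let them merge. For $C^1$ Lipschitz functions $h$, this gives

$$
\|\nabla Ph\|\le e^{C\beta L/m}e^{-\lambda t}\,P\|\nabla h\|.
$$

Up to the prefactor, this is the strong gradient bound of positive curvature. Isoperimetry also yields log-Sobolev inequalities [27] that are uniform in time, dimension and step size.

**Corollary 3.7 (Clipping, momentum and weight decay).** Consider

$$
x_{k+1}=x_k+\omega(x_k-x_{k-1})-\eta\big(mx_k+V_k(x_k)\big)+\tau\xi_k,
$$

where $0\le\omega<1$, $0<\eta m<2(1+\omega)$ and $\tau>0$. Suppose each $V_k$ is $L$-Lipschitz and bounded by $M$, as a clipped mini-batch gradient of a smooth loss is. Then the chain $(x_k,x_{k-1})$ satisfies $w_\infty(k)+g(k)\le Ae^{-\lambda k}$, with $A,\lambda>0$ depending only on $\omega,\eta,m,\tau,L,M$.

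## 4 Limitations and Conclusion

**Limitations.** We have not optimized the constants, and the coupling supplied by (F3) is not algorithmic. Nonconvex chains can mix exponentially slowly, and our guarantees inherit this. As in [1], the saving over the corresponding bound for retraining lies inside a logarithm, where $Z$ replaces the diameter. Mixing alone already gives unlearning in total variation. Our theorems add the $W_\infty$ sensitivity bound and all Rényi orders at once. We do not treat adaptive requests.

**Conclusion.** Convexity is not needed for $W_\infty$ tracking. Smooth PNSGD forgets its past in $W_\infty$ at the same exponential rate as in total variation. For diffusions, contraction at large distances implies contraction in every Wasserstein distance at any positive noise level.

## Appendix A. Auxiliary Lemmas

**Proof of (2).** Write $P=P_{i,k}$ and take an optimal coupling of $\mu$ and $\nu$. For finite $p$, use convexity of the transport cost. For $p=\infty$, integrate $P(y,E)\le P(x,E^r)$ with $r=w_\infty(k)W_\infty(\mu,\nu)$, and apply (F3).

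For $G$, put $\gamma=g(k)W_\infty(\mu,\nu)$ and integrate $P\chi(y)\le\Phi(\Phi^{-1}P\chi(x)+\gamma)$. The map $t\mapsto\Phi(\Phi^{-1}t+\gamma)$ is concave, so Jensen's inequality gives the claim. ∎

**Lemma A.1 (Smoothing).** Consider $k$ steps of $x\mapsto\Pi(\psi_j(x)+\tau\xi_j)$. Suppose $\Pi$ is $1$-Lipschitz and each $\psi_j$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. This block satisfies (A1) and (A3) with

$$
s=\Lambda^k\tau\sqrt k,\qquad \ell=\frac{\Lambda^k}{\tau\sqrt k}.
$$

*Proof.* Shifting the noises by $v_j$ moves the output by at most $\Lambda^k\tau\sum_j\|v_j\|$. Cauchy–Schwarz gives (A1).

For (A3), suppose that $\Phi^{-1}\chi$ is $a^{-1/2}$-Lipschitz, where $a=0$ means no condition. We claim that $x\mapsto\Phi^{-1}\mathbb E\chi(x+\tau\xi)$ is $(a+\tau^2)^{-1/2}$-Lipschitz. For $a=0$ this is (F1).

For $a>0$, note that $\mathbb E\chi(x+\tau\xi)$ is the standard Gaussian measure of

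$$
E_x=\{(\xi,\zeta)\in\mathbb R^{d+1}:\zeta\le\Phi^{-1}\chi(x+\tau\xi)\}.
$$

The Lipschitz assumption gives $E_y+v\subseteq E_x$ for

$$
v=\frac{\big(\tau(y-x),\,-\sqrt a\,\|y-x\|\big)}{a+\tau^2}.
$$

This vector has norm $\|y-x\|/\sqrt{a+\tau^2}$, so (F1) proves the claim.

Each step, applied to a test function, thus replaces $a$ by $(a+\tau^2)/\Lambda^2$. After $k$ steps, $a\ge k\tau^2\Lambda^{-2k}$. ∎

**Lemma A.2 (Splitting).** Suppose $h$ is bounded and $|h(x)-h(y)|\le a_0+a_1\|x-y\|$. Then $h=h_1+h_2$, where $h_1$ is $a_1$-Lipschitz and $0\le h_2\le a_0$.

*Proof.* Take $h_1(x)=\inf_y\{h(y)+a_1\|x-y\|\}$. ∎

## Appendix B. Proof of Theorem 3.2

Rescale space so that $\ell=1$. Consider two runs that start from $x$ and $y$, with noises differing by $v=(v_0,\dots,v_{k-1})$. Their distances satisfy $r_{j+1}\le\max(cr_j,\Delta)+s|v_j|$. Induction and Cauchy–Schwarz give

$$
r_k\le\Delta+c^k\|x-y\|+\bar s|v|. \tag{3}
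$$

We use the convention $c^0=1$. By (A1) and (F2), every one-step law is $s$-isoperimetric. Lemma 2.2 then gives $w_\infty(1)\le s$. By data processing, $g(k)\le1$ for all $k\ge1$.

### B.1 Uniform isoperimetry

Let $\mu=\delta_xP_{i,k}$. Let $P$ be the last kernel, and let $X$ be the state just before it. Fix a closed set $E$ with $0<\mu(E)<1$.

By (A3), the function $a=\Phi^{-1}P(\cdot,E)$ is finite and $1$-Lipschitz. Define $J(z)=\mathbb E\Phi(a(X)+z)$. One-step isoperimetry gives

$$
\mu(E)=J(0),\qquad\mu(E^r)\ge J(r/s).
$$

Put $t=\sqrt H\ge1+\Delta+\bar s$. Since $15\sqrt{2\pi}<38$, it suffices to prove

$$
(\Phi^{-1}J)'(z)\ge\frac{\varphi(t)}{15t^2}\qquad\text{for all }z. \tag{4}
$$

With an independent standard normal $\zeta$, we have $J(z)=\mathbb P(\zeta-a(X)\le z)$. By (3), a joint shift of $\zeta$ and the noises, of norm at most one, changes $\zeta-a(X)$ by at most $t$. Thus (F2) gives

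$$
\Phi^{-1}J(z)\ge\Phi^{-1}J(z-t)+1. \tag{5}
$$

Replacing $a$ by $-a$ replaces $J(z)$ by $1-J(-z)$ and preserves (5). We may therefore assume that $J(z)=\Phi(-\varrho)$ with $\varrho\ge0$. Put $Y=a(X)+z$. By (5), $\mathbb E\Phi(Y-t)\le\Phi(-\varrho-1)$.

The function $\mathsf m=\varphi/\Phi$ is decreasing, and $|y|\le\mathsf m(y)\le|y|+1$ for $y\le0$. In particular, $\Phi(y)/\Phi(y-t)$ is decreasing in $y$. For every threshold $y_0$, it follows that

$$
\frac{\mathbb E[\Phi(Y);\,Y>y_0]}{J(z)}\le\frac{\Phi(y_0)}{\Phi(y_0-t)}\cdot\frac{\Phi(-\varrho-1)}{\Phi(-\varrho)}. \tag{6}
$$

Suppose the right side is at most $2/3$. Then $J'(z)=\mathbb E\varphi(Y)\ge\mathsf m(y_0)J(z)/3$, and so

$$
(\Phi^{-1}J)'(z)=\frac{J'(z)}{\mathsf m(-\varrho)J(z)}\ge\frac{\mathsf m(y_0)}{3(\varrho+1)}. \tag{7}
$$

*Case $\varrho\le4t^2$.* Take $y_0=t$. The two factors in (6) are at most $2$ and $2\Phi(-1)<1/3$. Since $\mathsf m(t)\ge\varphi(t)$ and $\varrho+1\le5t^2$, inequality (7) gives (4).

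*Case $\varrho>4t^2$.* Take $y_0=-\varrho/(2t)$. Integrating the bounds on $\mathsf m$ shows that the first factor in (6) is at most $e^{t(|y_0|+t+1)}\le e^\varrho$, and that the second is at most $e^{-\varrho-1/2}$. Their product is below $2/3$. Now (7) gives the lower bound $1/(12t)$, which implies (4). ∎

For the first step of the run, isoperimetry needs only (A1). We use this in Appendix D.

### B.2 From $W_1$ to $W_\infty$

For a kernel $Q$ and a bounded function $h$, write $T_Qh=\log Qe^h$. Then $T_{QQ'}=T_QT_{Q'}$.

The *slope* of $h$ at $x$ is $\limsup_{y\to x}|h(y)-h(x)|/\|y-x\|$. On a convex domain, a bound on the slope at every point bounds the Lipschitz constant.

**Lemma B.1.** Let $Q=P_{i,k}$ with $k\ge1$, and let $h$ be bounded and $u$-Lipschitz, with $u>0$. Then

$$
\mathrm{Lip}(T_Qh)\le2\sqrt{u\Delta}+2sc^{k-1}u. \tag{8}
$$

If $w_1(k)\le Ae^{-z}$ with $z\ge0$, then also

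$$
\mathrm{Lip}(T_Qh)\le2(A+\bar s)\,u\,\exp\big(u\Delta+2u^2\bar s^2+2u\bar s\sqrt z-z\big). \tag{9}
$$

*Proof of (8).* Write $Q=PQ'$, where $P$ is the first step, and put $\tilde h=T_{Q'}h$. By (3) with $v=0$,

$$
|\tilde h(x)-\tilde h(y)|\le u\Delta+uc^{k-1}\|x-y\|.
$$

Split $\tilde h=h_1+h_2$ by Lemma A.2. By (A1) and (F2),

$$
Pe^{2\tilde h}\le e^{2Ph_1+D},\qquad\text{where } D=2u\Delta+2(usc^{k-1})^2.
$$

Jensen's inequality gives $Pe^{\tilde h}\ge e^{Ph_1}$. Under $P(x,\cdot)$, we therefore have $\|e^{\tilde h}\|_2\le e^{D/2}\|e^{\tilde h}\|_1$. Interpolation yields $\|e^{\tilde h}\|_{1+\epsilon}\le e^{\epsilon D}\|e^{\tilde h}\|_1$ for $0<\epsilon\le1$.

Let $r=\|x-y\|$. By (A3) and (F1), the density of $P(y,\cdot)$ with respect to $P(x,\cdot)$ has $L^{1+1/\epsilon}$ norm at most $e^{r^2/(2\epsilon)}$. Hölder's inequality gives

$$
T_Qh(y)-T_Qh(x)\le\epsilon D+\frac{r^2}{2\epsilon}.
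$$

For small $r$, choose $\epsilon=r/\sqrt{2D}$. The slope is then at most $\sqrt{2D}$, which proves (8).

*Proof of (9).* Fix $x$ and let $X\sim Q(x,\cdot)$. Subtract a constant from $h$ so that $h(X)$ has median zero. Then $Qe^h(x)\ge1/2$. By (3) and (F2),

$$
\mathbb P\big(h(X)>u(\Delta+\bar sr)\big)\le\Phi(-r)\qquad(r\ge0). \tag{10}
$$

Set $r_0=2u\bar s+2\sqrt z$ and $U=e^{u(\Delta+\bar sr_0)}$, and split $e^h=\min(e^h,U)+(e^h-U)_+$.

The first summand is $uU$-Lipschitz. Its image under $Q$ therefore has slope at most $uUAe^{-z}$.

For the second summand, (F1) with $\alpha=2$ bounds the chi-square divergence of $Q(y,\cdot)$ from $Q(x,\cdot)$ by $e^{\|x-y\|^2}-1$. By Cauchy–Schwarz, the squared slope of $Q(e^h-U)_+$ at $x$ is at most $\mathbb E(e^{h(X)}-U)_+^2$. Using (10) and $e^a-1\le ae^a$,

$$
\mathbb E(e^{h(X)}-U)_+^2\le(u\bar sU)^2\int_0^\infty r^2e^{2u\bar sr}\varphi(r_0+r)\,dr\le(u\bar sU)^2e^{-r_0^2/2}.
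$$

The last inequality uses $r_0\ge2u\bar s$. Since $r_0^2\ge4z$, this slope is at most $uU\bar se^{-z}$. Add the two slopes and divide by $Qe^h(x)\ge1/2$. ∎

**Contraction of every Lipschitz constant.** Put $\lambda'=(1-\theta)\lambda$. We claim that for $Q=P_{i,k}$ and bounded Lipschitz $h$,

$$
\mathrm{Lip}(T_Qh)\le\Gamma_k\,\mathrm{Lip}(h),\qquad\Gamma_k=Ae^{C_0H}e^{-\lambda'k}. \tag{11}
$$

The value of $C_0$ may increase from line to line.

Let $N\ge1$ be the least integer with $4se^\lambda\le e^{\theta\lambda N}$. Then $\lambda N\le C_0$. Put $\vartheta=e^{-\lambda'N}$ and $u_*=16\Delta/\vartheta^2\le C_0\Delta$. For $k=N$ and $u\ge u_*$, each term on the right of (8) is at most $\vartheta u/2$.

Apply the kernels to $h$ from last to first, in groups of $N$. Continue while the current Lipschitz bound is at least $u_*$ and more than $N$ kernels remain. After $j$ groups, the bound is $u=e^{-\lambda'jN}\mathrm{Lip}(h)$. When we stop, $k'=k-jN\ge1$ kernels remain, and there are two cases.

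- If $u<u_*$, apply (9) with $z=\lambda k'$. We have $2u\bar s\sqrt z\le\theta z+u^2\bar s^2/\theta$ and $u\Delta+u^2\bar s^2\le C_0H$. The remaining kernels thus multiply the bound by at most $Ae^{C_0H}e^{-\lambda'k'}$.
- If $u\ge u_*$, then $k'\le N$. By (8), the remaining kernels multiply the bound by at most $1+2s\le C_0e^{-\lambda'k'}$.

This proves (11).

**Decay of the Gaussian distance.** Let $I=\varphi\circ\Phi^{-1}$. This function is concave and symmetric about $1/2$, and $I(0)=0$. Hence, for $0<p\le1/2$ and $a\in[0,1]$,

$$
I(a)\le I(p)\max(1,a/p)\le\frac{I(p)}p(a+p). \tag{12}
$$

Write $P_{i,k+1}=QP$, where $P$ is the last step. Take $0\le\chi\le1$ and put $\chi_1=P\chi$. We may assume that $\chi_1$ is not constant. By (A3), it takes values in $(0,1)$ and has slope at most $I(\chi_1)$.

Fix $x$ and let $p=Q\chi_1(x)$. Replacing $\chi$ by $1-\chi$ if needed, assume that $p\le1/2$. By (12), the bounded function $h=\log(\chi_1+p)$ is $I(p)/p$-Lipschitz. Since $T_Qh=\log(Q\chi_1+p)$, inequality (11) bounds the slope of $Q\chi_1$ at $x$ by

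$$
2p\cdot\Gamma_k\frac{I(p)}p=2\Gamma_kI(p).
$$

So $\Phi^{-1}Q\chi_1$ has slope at most $2\Gamma_k$ everywhere, and $g(k+1)\le2\Gamma_k$. Together with $g(1)\le1$, this proves the bound on $g$.

Finally, part 1 and Lemma 2.2 give $w_\infty(k)\le38He^{H/2}s\,g(k)$. This completes part 2. ∎

### B.3 An unconditional rate

Put $r_1=2\Delta+1$, $\epsilon=2\Phi(-r_1/2)$ and $a_0=2r_1/\epsilon$. For bounded $h$, define

$$
[h]=\sup_{x,y}\frac{|h(x)-h(y)|}{a_0+\|x-y\|}.
$$

Let $[h]\le1$, let $P$ be one step, and put $r=\|x-y\|$.

If $r\le r_1$, split $h$ by Lemma A.2. Use (A2) for the Lipschitz part. For the bounded part, (A3) gives $\mathrm{TV}\le1-\epsilon$. Thus

$$
|Ph(x)-Ph(y)|\le r_1+a_0(1-\epsilon)=a_0(1-\epsilon/2).
$$

If $r\ge r_1$, then $r/(a_0+r)\ge\epsilon/3$, and (A2) gives

$$
|Ph(x)-Ph(y)|\le a_0+\frac{1+c}2r\le\Big(1-\frac{(1-c)\epsilon}6\Big)(a_0+r).
$$

Hence $[Ph]\le e^{-\lambda}[h]$ with $\lambda=(1-c)\epsilon/6$. Note that $c\le e^{-\lambda}$.

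The same splitting, together with $w_\infty(1)\le s$ and (A3), gives $\mathrm{Lip}(Ph)\le(s+a_0)[h]$. Since $[h]\le\mathrm{Lip}(h)$, Kantorovich duality yields

$$
w_1(k)\le(s+a_0)e^{-\lambda(k-1)}\le e^{CH}e^{-\lambda k}.\qquad∎
$$

## Appendix C. Proofs for PNSGD

### C.1 Proof of Theorem 3.3

Each gradient step is $(1+\eta\kappa)$-Lipschitz, and $\eta\kappa k_0\le2$. Starting at any iteration, group the iterations into blocks of length $k_0$. By Lemma A.1, the blocks satisfy Definition 3.1 with

$$
c=0,\qquad\Delta=2R,\qquad s=e^2\tau\sqrt{k_0},\qquad\ell=\frac{e^2}{\tau\sqrt{k_0}}.
$$

Thus $\ell s=e^4$, $\ell R\le C\sqrt\beta$ and $H\le C\beta$.

The coefficient $\mathrm{tv}$ is submultiplicative, and $\mathrm{tv}(k_0)\le1-2\Phi(-\ell R)$. This gives $k_*\le e^{C\beta}k_0$.

A $1$-Lipschitz function has oscillation at most $2R$. Applying $j-1$ blocks multiplies its oscillation by at most $\mathrm{tv}((j-1)k_0)$. By (A3), one more block produces a function whose Lipschitz constant is at most $\ell$ times this oscillation. Therefore

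$$
w_1(jk_0)\le2R\ell\,\mathrm{tv}((j-1)k_0)\le8R\ell\,2^{-jk_0/k_*}. \tag{13}
$$

Apply Theorem 3.2 with $\lambda=(k_0/k_*)\log2$ and $\theta=1/4$, noting that $\frac34\log2>\frac12$. A final incomplete block multiplies $W_\infty$ by at most $e^2$ and does not increase $G$. This proves the two quantitative bounds.

Both limits exist by submultiplicativity. Since $c=0$, the first inequality in (13) lets us apply Theorem 3.2 at any rate below the total variation rate, and with any $\theta$. Hence $\lim w_\infty(k)^{1/k}\le\lim\mathrm{tv}(k)^{1/k}$. The reverse inequality follows from (2), which gives $\mathrm{tv}(k+k_0)\le2R\ell\,w_\infty(k)$. ∎

### C.2 Proof of Proposition 3.4

The update is $x\mapsto\Pi(2x+\tau\xi)$. Put $a=R/\tau$, so that $a^2=LR^2/(2\sigma^2)$. For $k\ge1$, we have $w_1(k)\le2R\,g(1)\le4a$, which is the second claim.

Let $k=\lceil a^2\rceil$ and $y=Re^{-a^2/4}$. Let $Y_j$ be the unprojected chain started at $y$. Then $2^{-k}Y_k$ is Gaussian, with mean $y$ and variance at most $\tau^2$. For large $a$ we have $2^{-k}R\le y/2$, so

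$$
\mathbb P(Y_k\ge R)\ge\Phi\big(ae^{-a^2/4}/2\big).
$$

Except with probability $2ke^{-a^2/2}$, all $k$ noise terms have magnitude at most $R$. On this event, a chain that reaches or passes an endpoint never returns to the interior. The projected chain then equals $\Pi(Y_j)$ throughout.

For large $a$, the projected chain from $y$ therefore ends at $R$ with probability greater than $1/2$. By symmetry, the chain from $0$ ends in $[-R,0]$ with probability at least $1/2$. Under any coupling these two events intersect with positive probability. Hence $w_\infty(k)\ge R/y=e^{a^2/4}$. ∎

### C.3 Proof of Theorem 3.5

Let the $j$th hybrid run follow the actual run for $j$ iterations and use $\mathcal D'$ afterwards. Consecutive hybrids differ in a single iteration.

Suppose the mini-batch of that iteration contains $r$ points that differ from $\mathcal D'$. With common noise, the two hybrids are within $2\eta Mr/b$ immediately afterwards. All their later iterations use $\mathcal D'$, so (2) and Theorem 3.3 apply.

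Number the epochs backwards, giving the last epoch age $0$. Let $z_a$ be the number of points at which the dataset used at age $a$ differs from $\mathcal D'$. Each of these points occurs once in that epoch, and at least $an/b$ iterations follow. Summing over the hybrids gives

$$
W_\infty(\rho,\nu')\le e^{C\beta}\frac{2\eta M}b\sum_{a\ge0}z_aq^a.
$$

If $z_a=0$ whenever $an/b<k_0$, the same expression bounds $R\,G(\rho,\nu')$.

Part 1 follows from $z_a\le1$. In part 2, $z_a\le\lfloor a/K\rfloor$, and

$$
\sum_{a\ge0}\lfloor a/K\rfloor q^a=\frac{q^K}{(1-q)(1-q^K)}.
$$

The Rényi bound follows from (F1). ∎

## Appendix D. Proofs of Corollaries 3.6 and 3.7

**Diffusions.** Subtracting the Brownian path turns the equation into an ordinary differential equation with a continuous, one-sided Lipschitz field. It therefore has a unique global solution for every path.

Use blocks of duration $1/L$. Grönwall's inequality gives (A1) with $s=e\sigma\sqrt{2/L}$. Under common noise, distances above $R$ decrease at rate at least $m$. This gives (A2) with $c=e^{-m/L}$ and $\Delta=R$.

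For (A3), approximate a block by $k$ steps of $x\mapsto(\mathrm{Id}-\eta V_t)^{-1}(x)+\tau\xi$, with $\eta=1/(Lk)$. For $k\ge2$, strong monotonicity shows that the inverse exists and is $(1-1/k)^{-1}$-Lipschitz. Along each solution path, the one-step errors are uniformly $o(\eta)$, and their amplification is bounded. The scheme thus converges pathwise. Lemma A.1 and lower semicontinuity give (A3) with $\ell=e\sqrt{L/2}/\sigma$.

We now have $\ell s=e^2$, $\ell\Delta\le C\sqrt\beta$ and $H\le C\beta L/m$. Theorem 3.2 gives all the claims at multiples of the block length, using (2) and $w_p\le w_\infty$. An incomplete block costs a factor of at most $e$ in $W_\infty$. For isoperimetry, place the incomplete block first, where only (A1) is needed.

**The Euler scheme.** Consider two points at distance $r$, driven by common noise. If $r\ge R$, one step multiplies $r^2$ by at most $1-2\eta m+\eta^2L^2\le e^{-\eta m}$. If $r<R$, the new distance is at most $2R$.

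Blocks of $k=\lceil1/(\eta L)\rceil$ steps therefore satisfy (A2) with $c=e^{-\eta mk/2}$ and $\Delta=2R$. Lemma A.1 supplies (A1) and (A3), with parameters of the same order as above. The rest of the argument is unchanged. ∎

**Momentum.** The linear part of the update of $(x_k,x_{k-1})$ is $\mathsf B\otimes I_d$, where

$$
\mathsf B=\begin{pmatrix}1+\omega-\eta m&-\omega\\1&0\end{pmatrix}.
$$

The assumptions make the spectral radius of $\mathsf B$ less than one. Choose a block length $k\ge2$ with $\|\mathsf B^k\|\le1/4$, and put $\Delta=4\eta M\sum_{j\ge0}\|\mathsf B^j\|$. Under common noise, a distance $r$ becomes at most $r/4+\Delta/2\le\max(r/2,\Delta)$. This is (A2). Condition (A1) holds because every step is Lipschitz.

The first two new iterates form an adaptive composition of Gaussian mechanisms whose means are Lipschitz in the initial state. Together they make up the whole state after two steps. Thus (F1) and data processing give (A3).

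None of these parameters depends on $d$, and Theorem 3.2 applies. Incomplete blocks are handled as in Appendix C.1. After a single step the state still contains the old iterate, so the bound on $g(k)$ in Corollary 3.7 is asserted for $k\ge2$. The bound on $w_\infty(k)$ holds for all $k$. ∎
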